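\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\op}[1]{\left\|#1\right\|_{\mathrm{op}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\er}{\mathbf{r}}

\title{The Exact Deviation Rate of Clipped Covariance Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Radial clipping protects a covariance estimate against heavy tails, and He and Yan recently proposed a data-driven rule, QTES, for choosing the clipping level. Their remainder exceeds the Gaussian benchmark by a factor $\sqrt r$, where $r$ is the effective rank. We determine how much of this gap any rule can close. Under $L_4$--$L_2$ equivalence, the best relative operator-norm error that clipping can guarantee with probability $1-\delta$ is of order
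\[
\sqrt{\frac rn\cdot\frac{\log(er/\delta)}{\log(er)}}.
\]
The lower bound holds even if the level is chosen in hindsight, and it survives aggregation over exponentially many cross-fitting splits. For polynomially small $\delta$ it extends to every estimator that averages a fixed function of each observation. A rule whose only inputs are the sample and $\delta$ attains the bound, which improves the known clipping guarantees by a factor $\sqrt{\log r}$. We obtain the exact rate for every moment order $p>2$. We also construct a distribution on which QTES itself loses the factor $\sqrt r$, up to a logarithm.
\end{abstract}

\section{Introduction}

This paper is about the limits of one family of estimators. Given centered observations $Z_1,\dots,Z_n$ with covariance $\Sigma$, the radially clipped covariance is
\[
\hat\Sigma(\tau):=\frac1n\sum_{i=1}^n\tilde Z_i(\tau)\tilde Z_i(\tau)^\top,
\qquad
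\tilde Z_i(\tau):=\min\{1,\tau/\|Z_i\|_2\}Z_i .
\]
We ask how accurate it can be made by the best possible choice of $\tau$.

The question comes from \citet{heyan}. They index the family by the fraction of observations clipped, and they select the fraction by a cross-fitted score called QTES. Under $L_4$--$L_2$ equivalence their oracle inequality has a remainder of order $\op\Sigma\, r/\sqrt n$, up to logarithms, where $r=\tr(\Sigma)/\op\Sigma$. The Gaussian benchmark at confidence $1-\delta$ is
\begin{equation}\label{eq:gauss}
\op\Sigma\sqrt{\frac{r+\log(1/\delta)}n}.
\end{equation}
They leave three matters open: whether a data-driven rule can close the gap, what can be guaranteed by repeating the split and taking a medoid, and how to analyze a rule that uses the whole sample for both calibration and estimation.

Our answers rest on one tradeoff. Take $\op\Sigma=1$ and four moments. Clipping at radius $\tau$ can create a bias of order $r/\tau^2$. In the other direction, $m$ observations of norm $\tau$ can fall on one line, which creates an error $m\tau^2/n$. At the relevant radii, each further aligned observation costs a factor of about $r$ in probability. A failure probability $\delta$ therefore allows $m\approx1+\log(1/\delta)/\log r$, and the two errors balance at $\sqrt{rm/n}$, with about $rm$ observations clipped. We prove that this tradeoff cannot be avoided and that nothing worse can occur.

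\paragraph{Related work and confidence gap.}
\citet{weiminsker} bound the error of clipping by a multiple of $\op\Sigma\sqrt{r\log(d/\delta)/n}$, and intrinsic-dimension arguments replace $d$ by $r$ \citep{minsker}. Estimators that treat each direction separately attain \eqref{eq:gauss} \citep{az,oliveirarico}, following \citet{mz}. For $p>4$ moments, \citet{tikhomirov} and \citet{az} obtain logarithm-free bounds for norm-bounded samples, and \citet{jirak} derive moment versions. \citet[Remark~1]{az} list the case $p=4$ as open. Our upper bound includes that case, but its main content is the dependence on $\delta$. Even with a logarithm-free bound on the expectation, the usual concentration step adds $\tau^2\log(1/\delta)/n$ and gives only $\sqrt{r\log(e/\delta)/n}$. At $\delta=1/r$ this is no better than the bound of \citet{minsker}, whereas the true rate there is $\sqrt{r/n}$.

Rare atoms are a standard tool for lower bounds on a specified estimator. They are used for the sample mean by \citet{catoni}, for the sample covariance by \citet{mendelson}, and for coordinatewise median-of-means by \citet{adenali}. We know of no earlier lower bound that separates the whole clipped family, or all additive covariance estimators, from \eqref{eq:gauss}.

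Our upper bound uses the decomposition into large and small projections found in \citet{alpt,tikhomirov,az}. It also uses Gaussian PAC-Bayesian smoothing \citep{catonigiulini}, and the idea of applying such smoothing to counts, which is due to \citet{oliveirarico}.

\paragraph{Contributions.}
\begin{itemize}[leftmargin=*,itemsep=2pt]
\item We prove a lower bound for all radial weightings chosen in hindsight, including medoids and averages of cross-fitted estimates (Theorem~\ref{thm:hindsight}). The same bound holds for all additive estimators (Theorem~\ref{thm:additive}).
\item We match it with a full-sample rule that is given no scale, rank, moment order or moment constant (Theorem~\ref{thm:rule}). This determines the rate of clipping for every $p>2$ (Corollary~\ref{cor:exact}).
\item We show that the loss in the analysis of QTES is a property of the selector. On an explicit law it returns the sample covariance and is almost $\sqrt r$ times worse than another point of its own grid (Theorem~\ref{thm:qtes}).
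\end{itemize}

\paragraph{Data model.}
The observations are independent copies of a centered vector $Z\sim P$ in $\R^d$ with $\Sigma=\E ZZ^\top\ne0$. For $p>2$ and $\kappa\ge1$, we write $P\in\cP(p,\kappa)$ if
\[
(\E|\ip Zv|^p)^{1/p}\le\kappa\,(v^\top\Sigma v)^{1/2}\qquad\text{for all }v\in\R^d.
\]

\paragraph{Notation.}
For $M\succeq0$, let $\er(M):=\tr(M)/\op M$, with $\er(0):=1$. Fix $\delta\in(0,1)$, put $t:=\log(1/\delta)$ and $\bar p:=\max\{p,4\}$, and define for $x\ge1$
\[
\phi(x):=x\Big(1+\frac{t}{\log(ex)}\Big),
\qquad
\varepsilon_n(x):=\sqrt{\frac{x+t}{n}}+\Big(\frac{\phi(x)}n\Big)^{1-2/p}.
\]
The function $\phi$ is increasing, $\phi(x)/x$ is decreasing, and $\phi(x)\ge x+t$. Positive constants $c,C$ are universal, and $c_p,C_p$ depend only on $p$. Their values may change between occurrences.

\section{Method and Main Results}

This section gives the two sides of the rate. Sections~\ref{sec:hindsight} and~\ref{sec:additive} contain the lower bounds. Section~\ref{sec:main} gives the rule that attains them, and Section~\ref{sec:rates} compares the outcome with \eqref{eq:gauss}. All proofs are in the appendices.

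\subsection{Clipping in hindsight}\label{sec:hindsight}

We first bound the error of the best member of the family, which no selector can beat. Fix $J\ge0$ splits of $\{1,\dots,n\}$ into two halves. Let $\mathcal C$ be the random set of matrices
\[
\lambda I_d+\frac1n\sum_{i=1}^nw_iZ_iZ_i^\top,\qquad\lambda\in\R,
\]
whose weight vector $w$ has one of the following forms.
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item \emph{Radial weights:} $w_i=f(\|Z_i\|_2)$ for an arbitrary real function $f$.
\item \emph{Aggregated foldwise weights:} $w$ is a convex combination of foldwise vectors. A vector is foldwise if, for one of the splits $(I_1,I_2)$ and some functions $f_1,f_2$ with values in $[0,1]$, its entries are $f_l(\|Z_i\|_2)$ for $i\in I_l$.
\end{enumerate}
Form (a) includes clipping and trimming, followed by any rescaling or linear shrinkage. Form (b) includes cross-fitted clipping with arbitrary radii, and any medoid or average of such estimates over the splits.

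\begin{theorem}[Lower bound in hindsight]\label{thm:hindsight}
Let $p>2$, $d\ge3$, $\delta\le d^{4-\bar p}/500$ and $n\ge2\phi(d)$. There is a symmetric law $P\in\cP(p,4\sqrt p)$ with $I_d/2\preceq\Sigma\preceq2I_d$ that has the following property. For any $J\le\frac18\exp\{\phi(d)/(128\bar p)\}$ fixed splits, with probability at least $2\delta$,
\[
\inf_{M\in\mathcal C}\op{M-\Sigma}\ge c_p\op\Sigma\Big(\frac{\phi(d)}n\Big)^{1-2/p}.
\]
\end{theorem}

The infimum is inside the probability, so the weights may be chosen with knowledge of both the sample and $\Sigma$. The law does not depend on the splits, so these may be drawn at random independently of the data. Its effective rank is at least $d/4$. For $p\le4$, the condition on $\delta$ is just $\delta\le1/500$.

\subsection{Additive estimators}\label{sec:additive}

One might hope to do better by clipping in another norm, by truncating entries as in \citet{ke}, or by using a smooth influence function. The next result rules out all fixed transformations at once.

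\begin{theorem}[Lower bound for additive estimators]\label{thm:additive}
Let $p>2$, $d\ge3$, $\delta\le(ed)^{-\bar p}/5$ and $n\ge2\phi(d)$. Let $F$ be any map from $\R^d$ to the symmetric $d\times d$ matrices. There is a finitely supported symmetric law $P\in\cP(p,4\sqrt p)$ with $I_d/2\preceq\Sigma\preceq4I_d$ such that, with probability greater than $\delta$,
\[
\op{\frac1n\sum_{i=1}^nF(Z_i)-\Sigma}\ge c_p\op\Sigma\Big(\frac{\phi(d)}n\Big)^{1-2/p}.
\]
\end{theorem}

The map $F$ may depend on $n,d,p$ and $\delta$, and the scale of $\Sigma$ is known up to a constant. The obstruction is therefore not one of calibration.

\subsection{Main result}\label{sec:main}

We now show that these bounds are attained. The main step is a tail inequality for the largest contribution that a small subsample can make.

\begin{proposition}[Tail bound for small subsamples]\label{prop:sparse}
Let $p>2$ and $1\le r\le k$. Suppose that $X_1,\dots,X_n$ are independent copies of a vector $X$ with
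\[
\|X\|_2^2\le r\ \text{ a.s.},\qquad
n\sup_{\|v\|_2=1}\E|\ip Xv|^p\le k,\qquad
n\,\E\|X\|_2^p\le k\,r^{p/2}.
\]
Then, with probability at least $1-4(er)^{-4k/r}$,
\[
\max_{|I|\le k}\op{\sum_{i\in I}X_iX_i^\top}\le C_pk .
\]
\end{proposition}

Each summand has norm at most $r$, so about $k/r$ aligned vectors are needed to exceed the bound. The proposition charges a power of $r$ for each of them. Setting $k=\phi(r)$ makes the failure probability smaller than $\delta$.

This suggests clipping about $\phi(r)$ observations, whatever the value of $p$. Since $r$ is unknown, Algorithm~\ref{alg} increases the number clipped until it is consistent with the effective rank of the resulting estimate.

\begin{algorithm}[ht]
\caption{Clipping by rank matching}\label{alg}
\begin{algorithmic}[1]
\Require Centered observations $Z_1,\dots,Z_n$ and a confidence parameter $\delta$.
\State Sort the norms as $R_1\ge\dots\ge R_n$.
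\State Let $\hat K$ be the smallest $K\le n$ with $K\ge\phi\big(\er(\hat\Sigma(R_K))\big)$, or $n$ if there is none.
\State Return $\hat\Sigma(R_{\hat K})$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Matching data-driven guarantee]\label{thm:rule}
Let $p>2$, $P\in\cP(p,\kappa)$ and $r=\er(\Sigma)$. If $\kappa^2\varepsilon_n(r)\le c_p$, then with probability at least $1-\delta$,
\[
\frac{\phi(r)}4\le\hat K\le4\phi(r)
\qquad\text{and}\qquad
\op{\hat\Sigma(R_{\hat K})-\Sigma}\le C_p\,\kappa^2\op\Sigma\,\varepsilon_n(r).
\]
\end{theorem}

To state the exact rate, let $\mathfrak R$ be the infimum of the numbers $\epsilon$ for which some data-dependent radius $\hat\tau\ge0$ satisfies
\[
\Pbb\Big(\op{\hat\Sigma(\hat\tau)-\Sigma}\le\epsilon\op\Sigma\Big)\ge1-\delta
\quad\text{for all }P\in\cP(p,4\sqrt p)\text{ with }\er(\Sigma)\le r.
\]

\begin{corollary}[Exact rate of clipping]\label{cor:exact}
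For $p>2$, integers $3\le r\le d$, $\delta\le1/500$ and $n\ge2\phi(r)$,
\[
c_p\,\varepsilon_n(r)\le\mathfrak R\le C_p\,\varepsilon_n(r).
\]
In particular, for $p=4$, $\mathfrak R$ is of order $\sqrt{r\log(er/\delta)/(n\log(er))}$.
\end{corollary}

\subsection{Relation to the Gaussian benchmark}\label{sec:rates}

For $p=4$, the ratio of the best clipping error to \eqref{eq:gauss} is of order
\[
\sqrt{\frac{\phi(r)}{r+t}}\asymp\sqrt{1+\frac{\min\{r,\log(1/\delta)\}}{\log(er)}}.
\]
As $r$ grows, the gap left by \citet{heyan} can thus be closed exactly when $\delta\ge r^{-O(1)}$, and Algorithm~\ref{alg} then closes it. For $\delta\le e^{-r}$, every clipping rule loses a factor $\sqrt{r/\log r}$.

For $p>4$ the loss eventually disappears as $n$ grows. Corollary~\ref{cor:exact} shows that this happens once $n$ is of order $\phi(r)\{\phi(r)/(r+t)\}^{p/(p-4)}$, and no earlier.

On the class of laws in Theorem~\ref{thm:additive}, a deterministic radius attains the error $C_p\varepsilon_n(d)$ by Proposition~\ref{prop:fixed} below. The first term of $\varepsilon_n$ is unavoidable for any estimator. In the range of that theorem, Euclidean clipping is therefore minimax optimal among all additive estimators.

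\section{An Example for QTES}\label{sec:example}

This section compares QTES with the best point of its own grid on an explicit distribution.

\subsection{Setup}

We recall the selector of \citet[Algorithm~1]{heyan} with its default grid ratio $2$, for $n$ divisible by $4$ and large enough for its blocks to be nonempty. The sample is split at random into halves $I_1,I_2$, and the grid is $\cG=\{0.3\cdot2^{-j}:j\ge0\}\cap[2/n,1]$. For $\gamma\in\cG$, fold $I_l$ is clipped at $\tau_l(\gamma)$, the $(\lfloor\gamma n/2\rfloor+1)$-th largest norm in the other fold. The average of the $n$ clipped outer products is denoted by $\hat\Sigma^{\rm raw}(\gamma)$. QTES minimizes
\[
\max_{\gamma'\ge\gamma}\tfrac12\{\Psi_1(\gamma')+\Psi_2(\gamma')\}+\tfrac12\{\hat b_1(\gamma)+\hat b_2(\gamma)\}.
\]
To form $\hat b_l(\gamma)$, the fold is divided at random into $m_{\rm b}=\lceil4\log(8|\cG|/\delta)\rceil$ nearly equal blocks, and one takes the $85\%$ quantile of the block means of $(\|Z_i\|_2^2-\tau_l(\gamma)^2)_+$. The term $\Psi_l$ is an empirical Bernstein radius. With $\Lambda:=\log(nd/\delta)$, its definition gives
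\begin{equation}\label{eq:psi}
0\le\Psi_l\le C\Big(\frac{\tau_l^2\Lambda}n+\sqrt{\frac{\Lambda\op{U_l}}n}\Big),
\qquad
U_l:=\frac2n\sum_{(i,i')}\big(\tilde Z_i\tilde Z_i^\top-\tilde Z_{i'}\tilde Z_{i'}^\top\big)^2,
\end{equation}
where the sum runs over a partition of $I_l$ into pairs. We need nothing else about $\Psi_l$.

\subsection{Selector error}

\begin{theorem}[QTES loses a square root of the rank]\label{thm:qtes}
There is a universal $C_0$ such that the following holds whenever $4$ divides $n$ and $C_0\Lambda\le d\le n$. There is a law $P\in\cP(4,2)$, with $\Sigma$ a multiple of $I_d$, under which QTES returns the sample covariance and
\[
\op{\hat\Sigma^{\rm raw}(\hat\gamma_{\rm QTES})-\Sigma}\ge c\op\Sigma\frac{d}{\sqrt{n\Lambda}},
\qquad
\op{\hat\Sigma^{\rm raw}(0.3)-\Sigma}\le C\op\Sigma\sqrt{\frac dn},
\]
all with probability at least $1-\delta$.
\end{theorem}

On this law the remainder of \citet{heyan} is at most $C\op\Sigma d\sqrt{\Lambda/n}$, so the actual error is at least $c/\Lambda$ times that remainder. For fixed $\delta$ and $n\asymp d^{3/2}$, the relative error of QTES diverges, while those of the grid point $0.3$ and of Algorithm~\ref{alg} tend to zero. The reason is that the clipping bias is isotropic here, so its trace overstates its operator norm by a factor $d$.

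\section{Discussion and conclusion}

The best clipping fraction in the worst case is of order $\phi(r)/n$, for every moment order. It can be found from the data without splitting the sample, and neither hindsight nor repeated splitting improves the resulting rate. Attaining \eqref{eq:gauss} at higher confidence under four moments requires going beyond radial weights and fixed transformations of single observations.

The results have limitations. The mean is assumed known, and Algorithm~\ref{alg} takes $\delta$ as an input. The lower bounds use a fixed $\kappa$ and do not determine the best dependence on it. Theorem~\ref{thm:additive} does not cover maps $F$ learned from the data. We have not optimized constants or run simulations, and Theorem~\ref{thm:qtes} is a worst-case statement that does not conflict with the experiments of \citet{heyan}.

\appendix

\section{Proofs of the Lower Bounds}

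This section proves Theorems~\ref{thm:hindsight} and~\ref{thm:additive}. Let $\xi$ be uniform on $\{\pm1\}^d$. Khintchine's inequality gives $\E|\ip\xi v|^q\le q^{q/2}$ for $q\ge2$ and $\|v\|_2\le1$, and $\E\ip\xi v^4=3-2\sum_jv_j^4$ for unit $v$. A symmetric law belongs to $\cP(p,4\sqrt p)$ as soon as
\begin{equation}\label{eq:class}
\Sigma\succeq I_d/2
\qquad\text{and}\qquad
\sup_{\|v\|_2=1}\E|\ip Zv|^p\le3(2p)^{p/2}.
\end{equation}
Both proofs use the integer $m:=1+\lfloor t/(\bar p\log(ed))\rfloor$. Since $(1+\bar p)m\ge1+t/\log(ed)$ and $d\ge3$,
\begin{equation}\label{eq:m}
\frac{\phi(d)}{2\bar p}\le(d-1)m\le dm\le\phi(d)\le\frac n2,
\qquad
(ed)^{-\bar p(m-1)/2}\ge\sqrt\delta .
\end{equation}
The inequalities $\binom nm\ge(n/m)^m$ and $(1-m/n)^{n-m}\ge e^{-m}$ give
\begin{equation}\label{eq:binom}
\binom nma^m(1-a)^{n-m}\ge\Big(\frac{na}{em}\Big)^m\qquad\text{for }0<a\le m/n.
\end{equation}

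\subsection{Proof of Theorem~\ref{thm:hindsight}}

\begin{proof}
\emph{The law.} Put
\[
s:=d-1,\quad h:=sm,\quad \pi:=h/n,\quad A:=\pi^{-1/p},\quad\theta:=s^{1-\bar p/2},\quad b:=\pi A^2=\pi^{1-2/p}.
\]
Both $\pi$ and $\theta$ are at most $1/2$. Let $Z$ have one of three types:
\[
Z=\begin{cases}
\xi&\text{with probability }1-\pi\quad\text{(bulk)},\\
A(\xi_1,\dots,\xi_s,0)&\text{with probability }\pi(1-\theta)\quad\text{(diffuse)},\\
\pm A\sqrt s\,e_j&\text{with probability }\pi\theta\quad\text{(axial)},
\end{cases}
\]
where the sign and $j\in\{1,\dots,s\}$ are uniform. Diffuse and axial observations have the same norm. The covariance is $\Sigma=(1-\pi)I_d+b\,\mathrm{diag}(1,\dots,1,0)$, which lies between $I_d/2$ and $2I_d$. For unit $v$ we have $\E|\ip Zv|^p\le2p^{p/2}+\theta s^{p/2-1}\le3p^{p/2}$, so \eqref{eq:class} holds.

\emph{The event.} Require first that exactly $m$ observations be axial, all on the same axis. Apply \eqref{eq:binom} with $a=\pi\theta=(m/n)s^{2-\bar p/2}$. By \eqref{eq:m} and the assumption on $\delta$, this has probability at least
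\[
s^{1-m}\big(s^{2-\bar p/2}/e\big)^m
=e^{-1}s^{2-\bar p/2}\big(es^{\bar p/2-1}\big)^{-(m-1)}
\ge e^{-1}d^{2-\bar p/2}\sqrt\delta\ge8\delta .
\]
Condition on the axial indices and their values. The remaining observations are independently diffuse with probability $\pi(1-\theta)/(1-\pi\theta)\in[\pi/2,\pi]$. The binomial law with parameters $(n,h/n)$ has median $h$, so the number $N$ of diffuse observations is at most $h$ with probability at least $1/2$.

Each fold has at least $n/2-m\ge n/4$ non-axial indices. By Chernoff's bound, it has fewer than $h/16$ diffuse observations with probability at most $e^{-h/64}$. Moreover $2Je^{-h/64}\le1/4$. Hence, with total probability at least $2\delta$, the axial event holds, $N\le h$, and every fold has at least $h/16$ diffuse observations.

\emph{The error.} On this event let $j$ be the occupied axis, and let $j'\le s$ be another one. For $M\in\mathcal C$ put $E:=M-\Sigma$. The bulk observations and the term $\lambda I_d$ contribute equally to all diagonal entries, so
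\[
T_1:=E_{jj}-E_{j'j'}=\frac bm\sum_{i\text{ axial}}w_i,
\qquad
T_2:=E_{dd}-E_{j'j'}=b\Big(1-\frac1h\sum_{i\text{ diffuse}}w_i\Big).
\]
In form (a), all weights in these sums equal one number $w$. Thus $|T_1|+|T_2|=b(|w|+|1-wN/h|)\ge b$.

For a foldwise vector, put $\zeta:=\max_l\{1-f_l(A\sqrt s)\}$. Then $T_1\ge b(1-\zeta)$. Since $N\le h$, also $T_2\ge(b/h)\sum_{i\text{ diffuse}}(1-w_i)\ge b\zeta/16$. Hence $T_1+16T_2\ge b$. This inequality is affine in the weights, so it holds throughout form (b).

In both cases $|T_1|,|T_2|\le2\op E$ gives $\op E\ge b/34$. The result follows from \eqref{eq:m} and $\op\Sigma\le2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:additive}}

\begin{proof}
Now put $\pi:=dm/n$, $A:=\pi^{-1/p}$, $b:=\pi A^2$ and $\mathcal X:=\{\pm1\}^d\cup\{\pm A\}^d$. Call a law eligible if it is symmetric, is supported on $\mathcal X$, satisfies \eqref{eq:class} and has $\Sigma\preceq4I_d$. Suppose that the error is at most $\epsilon$ with probability at least $1-\delta$ under every eligible law. By \eqref{eq:m}, it suffices to show that $b\le30\epsilon$. Let $P_0$ be the law of $\xi$.

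\emph{Step 1: $F$ has small oscillation.} Fix $x,y\in\mathcal X$ and put $a:=\pi d^{-p/2}$. Consider the mixture that gives weight $1-a$ to $P_0$ and weight $a/4$ to each of $x,-x,y,-y$. It is eligible, because $a(A\sqrt d)^p=1$ and $aA^2d\le1$. By \eqref{eq:binom} and \eqref{eq:m}, the event that $m$ draws come from the component $x$ and all others from $P_0$ has probability at least
\[
(4e\,d^{p/2-1})^{-m}\ge(ed)^{-\bar pm/2}\ge(ed)^{-\bar p/2}\sqrt\delta>2\delta .
\]
Let $S$ be a sum of $n-m$ independent copies of $F(\xi)$. Conditioning on this event shows that $\op{(mF(x)+S)/n-\Sigma}\le\epsilon$ with probability greater than $1/2$. The same is true with $y$ in place of $x$, for the same $\Sigma$. Some value of $S$ satisfies both inequalities, so
\begin{equation}\label{eq:osc}
\op{F(x)-F(y)}\le2\epsilon n/m\qquad\text{for all }x,y\in\mathcal X.
\end{equation}

\emph{Step 2: $F$ has small bias.} Fix an eligible law and a unit vector $v$. Let $T:=n^{-1}\sum_iv^\top F(Z_i)v$ have standard deviation $\sigma$. By \eqref{eq:osc}, its centered summands are bounded by $2\epsilon$. If $\sigma>0$, the Berry--Esseen theorem with constant $1$ gives
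\[
\frac12<\Pbb\big(|T-v^\top\Sigma v|\le\epsilon\big)\le\frac{2\epsilon}{\sqrt{2\pi_0}\,\sigma}+\frac{4\epsilon}\sigma\le\frac{5\epsilon}\sigma ,
\]
where $1/\sqrt{2\pi_0}<1/2$ is the maximum of the standard normal density. Thus $\sigma\le10\epsilon$. Every median of $T$ is within $\epsilon$ of $v^\top\Sigma v$ and within $\sigma$ of $\E T$. Therefore
\begin{equation}\label{eq:bias}
\op{\E F(Z)-\Sigma}\le11\epsilon\qquad\text{for every eligible law}.
\end{equation}

\emph{Step 3: the two properties conflict.} Let $P_*$ be the mixture of $P_0$, with weight $1-\pi$, and the law of $A\xi$, with weight $\pi$. For $v\in\{\pm d^{-1/2}\}^d$, define $P_v$ in the same way, but tilt the second component by the density $\ip\xi v^2$. For unit $u$, Cauchy--Schwarz gives $\E\ip\xi v^2\ip\xi u^2\le3$ and $\E\ip\xi v^2|\ip\xi u|^p\le\sqrt3(2p)^{p/2}$. All these laws are therefore eligible. Their covariances satisfy
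\[
v^\top(\Sigma_v-\Sigma_*)v=b\big(\E\ip\xi v^4-1\big)=b(2-2/d)\ge b.
\]
Fix $x_0\in\mathcal X$ and put $F_0(\xi):=F(A\xi)-F(x_0)$. Applying \eqref{eq:bias} to $P_v$ and $P_*$ gives
\[
b\le22\epsilon+\pi\,\E_\xi\big[(\ip\xi v^2-1)\,v^\top F_0(\xi)v\big].
\]
Average this over uniform $v$. Since $\ip\xi v^2-1=\sum_{i\ne j}\xi_i\xi_jv_iv_j$,
\[
\E_v\big[(\ip\xi v^2-1)vv^\top\big]=\frac2{d^2}(\xi\xi^\top-I_d),
\]
and this matrix has nuclear norm $4(d-1)/d^2\le4/d$. By \eqref{eq:osc},
\[
b\le22\epsilon+\pi\cdot\frac4d\cdot\frac{2\epsilon n}m=30\epsilon .\qedhere
\]
\end{proof}

\section{Auxiliary Results and Proofs}

This section proves Proposition~\ref{prop:sparse} and deduces a bound for one deterministic radius. Throughout, $G$ is a standard normal variable independent of everything else.

\subsection{Gaussian smoothing and counting}

We use the following standard PAC-Bayesian inequality \citep{catonigiulini}.

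\begin{lemma}[Gaussian smoothing]\label{lem:pac}
Let $Y_1,\dots,Y_n$ be independent copies of $Y$, let $f$ be bounded and measurable, and let $\beta,x>0$. Write $\theta_v$ for an independent $N(v,\beta^{-1}I_d)$ vector. With probability at least $1-e^{-x}$, for all $v\in\R^d$,
\[
\sum_{i=1}^n\E_{\theta_v}f(Y_i,\theta_v)\le n\,\E\big[e^{f(Y,\theta_v)}-1\big]+\frac{\beta\|v\|_2^2}2+x.
\]
\end{lemma}

\begin{proof}
The integral of $\exp\{\sum_if(Y_i,\theta)-n\log\E_Ye^{f(Y,\theta)}\}$ against $N(0,\beta^{-1}I_d)$ has mean one. It is thus at most $e^x$ with probability at least $1-e^{-x}$. Apply the Donsker--Varadhan inequality, with relative entropy $\beta\|v\|_2^2/2$, and use $\log u\le u-1$.
\end{proof}

Work now under the assumptions of Proposition~\ref{prop:sparse}. Define
\[
\eta:=\frac{p-2}4,\qquad\alpha:=\frac{1+\eta}p<\frac12,\qquad B:=\frac{17+p}\eta,\qquad D:=\lceil3B\rceil+2 .
\]
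For an integer $1\le m\le k$, put $\ell_m:=\log(ek/m)\ge1$ and $g_m:=(k/m)^\alpha\ge1$. Call an index set $I$ \emph{admissible} if $\prod_{i\in I}\|X_i\|_2^2\ge|I|!$.

\begin{lemma}[Counts at one scale]\label{lem:count}
There is $L=L(p)$ such that, for each integer $1\le m\le k$, the following statements hold with probability at least $1-3e^{-4m\ell_m}$.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item For every unit $v$, at most $Bm$ indices satisfy $|\ip{X_i}v|>L(g_m+\sqrt{r/m})$.
\item For every unit $v$, at most $Bm$ indices satisfy both $\|X_i\|_2^2\le Dm$ and $|\ip{X_i}v|>L(g_m+\sqrt D)$.
\item For every admissible $I$ with $|I|\le m$ and every unit $v\in\operatorname{span}\{X_i:i\in I\}$, at most $(B+1)m$ indices satisfy $|\ip{X_i}v|>Lg_m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\ell=\ell_m$. Consider at most $n$ independent copies $Y_i$ of a vector $Y$, and suppose that $H>0$ satisfies
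\begin{equation}\label{eq:two}
n\sup_{\|v\|_2=1}\Pbb\big(|\ip Yv|>H/2\big)\le me^{-\eta\ell},
\qquad
n\,\Pbb\big(\|Y\|_2|G|>H\sqrt{m\ell}/2\big)\le me^{-\eta\ell}.
\end{equation}
Apply Lemma~\ref{lem:pac} with $f(y,\theta)=\eta\ell\,\1\{|\ip y\theta|>H\}$, $\beta=m\ell$ and $x=(6+p/2)m\ell$. If $|\ip yv|>H$, then $|\ip y{\theta_v}|>H$ with probability at least $1/2$. Hence $N(v):=|\{i:|\ip{Y_i}v|>H\}|$ satisfies
\[
\tfrac12\eta\ell\,N(v)\le2m+\tfrac12m\ell+(6+p/2)m\ell
\]
for every unit $v$. This proves
\begin{equation}\label{eq:count}
\Pbb\Big(\sup_{\|v\|_2=1}N(v)>Bm\Big)\le e^{-(6+p/2)m\ell}.
\end{equation}
In each application below, $H\ge Lg_m$ and $n\E|\ip Yv|^p\le k$. Since $kg_m^{-p}=e^\eta me^{-\eta\ell}$, Markov's inequality gives the first condition in \eqref{eq:two} when $L$ is large. It remains to check the second.

\emph{Statements (i) and (ii).} Take $Y=X\1\{\|X\|_2\le\rho\}$ and $H=L(g_m+\rho/\sqrt m)$, with $\rho^2=r$ or $\rho^2=Dm$, and $L\ge2$. The second event in \eqref{eq:two} forces both $|G|>L\sqrt\ell/2$ and $\|X\|_2|G|>\sqrt m$. Using $r\le k$ and Cauchy--Schwarz, $n$ times its probability is at most
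\[
k\Big(\frac rm\Big)^{p/2}\E\big[|G|^p\1\{|G|>L\sqrt\ell/2\}\big]\le C_p\,m\,e^{(1+p/2)\ell}e^{-L^2\ell/16}.
\]
This is at most $me^{-\eta\ell}$ for large $L$, so \eqref{eq:count} applies.

\emph{Statement (iii).} Fix $I$ with $1\le|I|\le m$, and condition on $(X_i)_{i\in I}$. Let $\Pi$ be the projection onto their span, and take $Y_i=\Pi X_i$ for $i\notin I$ and $H=Lg_m$. Minkowski's inequality in an orthonormal basis of the span gives $n\E\|Y\|_2^p\le km^{p/2}$. The second quantity in \eqref{eq:two} is therefore at most $C_pL^{-p}kg_m^{-p}$, which is small enough for large $L$. By \eqref{eq:count}, and allowing for the indices in $I$, the conclusion of (iii) fails for $I$ with conditional probability at most $e^{-(6+p/2)m\ell}$.

Admissibility of $I$ depends only on the conditioning variables. By Markov's inequality, the expected number of admissible sets of size $s\le m$ is at most
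\[
\binom ns\frac{(\E\|X\|_2^p)^s}{(s!)^{p/2}}
\le\Big(\frac{k^s}{s!}\Big)^{1+p/2}
\le\Big(\frac{ek}s\Big)^{(1+p/2)s}
\le e^{(1+p/2)m\ell}.
\]
The sum over $s$ is at most $e^{(2+p/2)m\ell}$. A union bound shows that (iii) fails with probability at most $e^{-4m\ell}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sparse}}

Statement (i) alone would cost a multiple of $r$ at each of about $\log r$ scales. We avoid this by applying it to mutually orthogonal parts of the test direction.

\begin{proof}
Put $m_j:=D^j\lceil k/r\rceil$, and apply Lemma~\ref{lem:count} at $m=m_j$ for every $j\ge0$ with $m_{j+1}\le k$. These scales lie in $[k/r,k/e]$, where $x\log(ek/x)$ has derivative at least $1$. Hence $m_j\ell_{m_j}\ge(k/r)\log(er)+j$, and the total failure probability is at most $4(er)^{-4k/r}$. Work on the complementary event.

Fix a unit vector $v$. Relabel the sample so that $z_i:=|\ip{X_i}v|$ is nonincreasing, and set $z_i:=0$ for $i>n$. Call $i$ \emph{long} if $\|X_i\|_2^2>i$. Every set of long indices is admissible. Let $\Pi_j$ be the projection onto the span of the $X_i$ with $i$ long and $i\le m_j$, and put $v_j:=(\Pi_{j+1}-\Pi_j)v$. The spans are nested, so
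\begin{equation}\label{eq:orth}
\sum_j\|v_j\|_2^2\le1.
\end{equation}

Fix $j$ with $m_{j+1}\le\min\{k,n\}$. At scale $m=m_j$, apply (i) to the direction of $v_j$, (ii) to $v$, and (iii) to the direction of $\Pi_jv$. A zero vector excludes no index. At most $(3B+1)m_j<m_{j+1}$ indices are excluded, so some $i\le m_{j+1}$ is not.

If this $i$ is not long, then $\|X_i\|_2^2\le Dm_j$, and (ii) gives $z_i\le L(g_{m_j}+\sqrt D)$. If it is long, then $X_i=\Pi_{j+1}X_i$, and
\[
z_i\le|\ip{X_i}{\Pi_jv}|+|\ip{X_i}{v_j}|\le Lg_{m_j}+L\big(g_{m_j}+\sqrt{r/m_j}\big)\|v_j\|_2 .
\]
Since $z_{m_{j+1}}\le z_i$, in both cases
\[
m_jz_{m_{j+1}}^2\le C_p\Big\{k\Big(\frac{m_j}k\Big)^{1-2\alpha}+r\|v_j\|_2^2\Big\}.
\]
This bound is trivial if $m_{j+1}>n$. Use $z_i^2\le r$ for $i\le m_1$, and monotonicity on each later block. By \eqref{eq:orth} and $\alpha<1/2$,
\[
\sum_{i\le k}z_i^2\le m_1r+D^2\sum_{j:\,m_{j+1}\le k}m_jz_{m_{j+1}}^2\le2Dk+C_p(k+r)\le C_pk .
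\]
Taking the supremum over $v$ proves the proposition.
\end{proof}

\subsection{A deterministic radius}

The next statement does not require centering. We will apply it to the observations and also to their norms.

\begin{proposition}[Error at the balanced radius]\label{prop:fixed}
Let $r\ge1$ and $k\ge\phi(r)$. Suppose that $\sup_{\|v\|_2=1}\E|\ip Zv|^p\le1$ and $\E\|Z\|_2^p\le r^{p/2}$. Put $\tau_*^2:=r(n/k)^{2/p}$, $b:=(k/n)^{1-2/p}$ and $W_i:=\tilde Z_i(\tau_*)$. With probability at least $1-\delta/4$,
\begin{align}
\op{\frac1n\sum_{i\in I}W_iW_i^\top}&\le C_p\,b\,\Big(1+\frac{|I|}k\Big)\quad\text{for every index set }I,\label{eq:subsets}\\
\op{\hat\Sigma(\tau_*)-\E ZZ^\top}&\le C_p\Big(\sqrt{\frac{r+t}n}+b\Big).\label{eq:fixed}
\end{align}
\end{proposition}

\begin{proof}
The vectors $X_i=(k/n)^{1/p}W_i$ satisfy the assumptions of Proposition~\ref{prop:sparse}, and $(er)^{-k/r}\le\delta/e$. Dividing $I$ into blocks of size at most $\lfloor k\rfloor$ gives \eqref{eq:subsets}, with failure probability at most $4e^{-4}\delta$. Next, $\Pbb(\|Z\|_2>\tau_*)\le k/n$, so H\"older's inequality bounds the bias: for unit $v$,
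\begin{equation}\label{eq:clipbias}
0\le\E\ip Zv^2-\E\ip{W_1}v^2\le\E\big[\ip Zv^2\1\{\|Z\|_2>\tau_*\}\big]\le b.
\end{equation}

To control the fluctuation, put $q:=\min\{p,4\}$, $k_0:=r+t\le k$, $a:=(n/k_0)^{1/q}$ and $Y_i:=W_i/a$. For $\|v\|_2\le1$, write $z_i:=\ip{Y_i}v$ and $s_i:=\|Y_i\|_2/\sqrt r$. Then $n\E|z_1|^q\le k_0$ and $n\E s_1^q\le k_0$. Define
\[
\psi(z):=\min\{z^2,1\},\qquad\bar\psi(z,s):=\E\psi(z+sG),\qquad\omega(z,s):=\min\{(|z|+s)^4,1\}.
\]
We use two pointwise inequalities:
\begin{equation}\label{eq:point}
\omega(z,s)\le7\,\E\psi(z+sG)^2,
\qquad
|\bar\psi(z,s)-\bar\psi(0,s)-\psi(z)|\le C\omega(z,s).
\end{equation}
The first holds because $|z+sG|\ge|z|+s$ with probability at least $\Pbb(G\ge1)>1/7$. For the second, the left side is at most $2$, it vanishes if $\psi(x)$ is replaced by $x^2$, and $|\psi(x)-x^2|\le x^4$.

Since $\min\{x^4,1\}\le|x|^q$, both $n\E\psi(z_1+s_1G)^2$ and $n\E\omega(z_1,s_1)$ are at most $Ck_0$. Apply Lemma~\ref{lem:pac}, with $\beta=r$ and $x=t+4$, to the three functions $\pm\psi(\ip y\theta)$ and $\psi(\ip y\theta)^2$. Use $e^u-1\le u+u^2$ for $|u|\le1$. Outside an event of probability $3e^{-4}\delta$, for all $\|v\|_2\le1$,
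\[
\Big|\sum_i\bar\psi(z_i,s_i)-n\E\bar\psi(z_1,s_1)\Big|\le Ck_0,
\qquad
\sum_i\omega(z_i,s_i)\le Ck_0 .
\]
Take the first bound at a unit vector $v$ and at $v=0$, and subtract. By \eqref{eq:point} and $0\le z^2-\psi(z)\le|z|^q$,
\[
\Big|\sum_i\psi(z_i)-n\E z_1^2\Big|\le Ck_0 .
\]
The terms $\psi(z_i)$ and $z_i^2$ differ only on $I=\{i:|z_i|>1\}$, and $|I|\le\sum_i\omega(z_i,s_i)\le Ck$. Multiplying by $a^2/n$ and using \eqref{eq:subsets} gives
\[
\Big|\frac1n\sum_i\ip{W_i}v^2-\E\ip{W_1}v^2\Big|\le C\Big(\frac{k_0}n\Big)^{1-2/q}+C_pb .
\]
The power of $k_0/n$ equals $\sqrt{(r+t)/n}$ if $p\ge4$, and it is at most $b$ otherwise. Together with \eqref{eq:clipbias} and $7e^{-4}<1/4$, this proves \eqref{eq:fixed}.
\end{proof}

\section{Proofs of the Remaining Results}

This section analyzes Algorithm~\ref{alg}, assembles the exact rate, and verifies the example.

\subsection{Proof of Theorem~\ref{thm:rule}}

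\begin{proof}
The algorithm is scale equivariant, so assume that $\sigma:=\op\Sigma=\kappa^{-2}$. Then $\E|\ip Zv|^p\le1$ for unit $v$, and Minkowski's inequality gives $(\E\|Z\|_2^p)^{2/p}\le\kappa^2\tr(\Sigma)=r$. Put $k:=\phi(r)$ and $\varepsilon:=\varepsilon_n(r)$. Taking $c_p$ small ensures that $56k\le n$.

Apply Proposition~\ref{prop:fixed} to $Z$. Apply it also to the scalar $\|Z\|_2/\sqrt r$, with rank parameter $1$ and the same $k$. The radius in the second application is $\tau_*/\sqrt r$. With probability at least $1-\delta/2$, we obtain \eqref{eq:subsets} and
\[
\op{\hat\Sigma(\tau_*)-\Sigma}\le C_p\varepsilon,
\qquad
|\tr\hat\Sigma(\tau_*)-\tr\Sigma|\le C_pr\varepsilon .
\]
By Markov's inequality and a union bound,
\[
\Pbb\Big(R_K^p>\frac{e^4k}K\,\tau_*^p\Big)\le\binom nK\Big(\frac K{e^4n}\Big)^K\le e^{-3K}.
\]
The sum over $K\ge1+t$ is less than $\delta/2$, so we may assume that none of these events occurs. Taking $K=\lceil e^4k\rceil$ shows that at most $55k$ norms exceed $\tau_*$.

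Let $1+t\le K\le4k$ and $I:=\{i:\|Z_i\|_2>\min(R_K,\tau_*)\}$. Then $|I|\le55k$ and
\[
\hat\Sigma(R_K)-\hat\Sigma(\tau_*)=\frac1n\sum_{i\in I}c_iW_iW_i^\top,
\qquad
-1\le c_i\le\frac{R_K^2}{\tau_*^2}\le\frac{e^4k}K .
\]
Bound the norm of this sum by \eqref{eq:subsets}, and its trace by using $k\tau_*^2/n=rb$. For some $C_p'$, simultaneously in this range of $K$,
\begin{equation}\label{eq:path}
\op{\hat\Sigma(R_K)-\Sigma}\le C_p'\varepsilon\frac kK,
\qquad
-C_p'r\varepsilon\le\tr\hat\Sigma(R_K)-r\sigma\le C_p'r\varepsilon\frac kK .
\end{equation}
Choose $c_p$ so that $C_p'\varepsilon\le\sigma/4$, and write $r_K:=\er(\hat\Sigma(R_K))$.

At $K=\lceil2k\rceil$, \eqref{eq:path} gives $r_K\le2r$. Thus $\phi(r_K)\le2k\le K$, and $\hat K\le4k$.

No $K<1+t$ passes the test, because $\phi\ge1+t$. If $1+t\le K<k/4$, then \eqref{eq:path} gives
\[
\tr\hat\Sigma(R_K)\ge\frac{r\sigma}2,
\qquad
\op{\hat\Sigma(R_K)}\le\sigma+\frac{\sigma k}{4K}<\frac{\sigma k}{2K}.
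\]
Hence $r_K>rK/k$, and $\phi(r_K)\ge k\min\{1,r_K/r\}>K$. So $\hat K\ge\max\{k/4,1+t\}$, and \eqref{eq:path} at $K=\hat K$ finishes the proof.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:exact}}

\begin{proof}
The function $\varepsilon_n$ is increasing. If $\varepsilon_n(r)$ is small enough, Theorem~\ref{thm:rule} gives the upper bound. Otherwise $\hat\tau=0$ has relative error $1\le C_p\varepsilon_n(r)$.

For the lower bound, use the law of Theorem~\ref{thm:hindsight} in dimension $r$, padded with zero coordinates. It gives $\mathfrak R\ge c_p(\phi(r)/n)^{1-2/p}$ when $\delta\le r^{4-\bar p}/500$. For $p\le4$ this proves the claim, since $r+t\le\phi(r)\le n$.

For $p>4$ we also use the Gaussian minimax bound \citep{lounici,ma}: if $\delta\le1/4$ and $n\ge r+t$, every estimator has error at least $c\op\Sigma\sqrt{(r+t)/n}$ with probability greater than $\delta$ under some law $N(0,\Sigma)$ with $\er(\Sigma)\le r$. Gaussian laws belong to $\cP(p,4\sqrt p)$, so this supplies the first term of $\varepsilon_n(r)$. In the remaining range $\delta>r^{4-p}/500$ we have $\phi(r)\le C_pr$, and the second term is at most $C_p$ times the first.
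\end{proof}

\subsection{Proof of Theorem~\ref{thm:qtes}}

\begin{proof}
Put $h:=C_1\Lambda$ and $A:=(n/h)^{1/4}$. We choose the universal constant $C_1$ large and then take $C_0/C_1$ large, so that $n/h\ge d/h$ is large and $A^2\ge2$. The constants $C$ below do not depend on $C_0$ or $C_1$.

Let $Z=A\xi$ with probability $h/n$, and call such an observation large. Otherwise let $Z=\xi$. Then $\Sigma$ is a multiple of $I_d$ with $I_d\preceq\Sigma\preceq(1+\sqrt{h/n})I_d$. Also $\E\ip Zv^4\le6$ for unit $v$, so $P\in\cP(4,2)$. Condition on the split and the blocks, which are independent of the data. We use three events.

First, each fold has between $2$ and $h$ large observations. The expected number is $h/2$, so by Chernoff's bound this fails with probability at most $\delta/4$.

Second, $N$ independent sign vectors satisfy $\op{\sum_i\xi_i\xi_i^\top-NI_d}\le C(\sqrt{Nd}+d)$ with probability at least $1-2e^{-d}$ \citep[Theorem~4.6.1]{vershynin}. Apply this to all indices and, conditionally on the types, to the large ones. On the first event, and outside a further event of probability $4e^{-d}\le\delta/4$,
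\begin{equation}\label{eq:signs}
\op{\frac1n\sum_{i=1}^n\xi_i\xi_i^\top-\Sigma}\le C\sqrt{\frac dn},
\qquad
\op{\sum_{i\text{ large}}\xi_i\xi_i^\top}\le Cd .
\end{equation}

Third, for each fold and grid point, more than half of the blocks have a fraction at least $h/(2n)$ of large observations. Indeed $m_{\rm b}\le C\Lambda$, so the expected number of large observations in a block is at least $h/(4m_{\rm b})\ge40$. The blocks fail independently, each with probability at most $e^{-5}$. A union bound gives a total failure probability of at most $2|\cG|\,2^{m_{\rm b}}e^{-5m_{\rm b}/2}\le\delta/4$.

Work on all three events. Every radius is either $\sqrt d$ or $A\sqrt d$. The inequality $(M-M')^2\preceq2M^2+2M'^2$ and \eqref{eq:signs} give, at every grid point,
\[
\op{U_l}\le\frac4n\op{\sum_{i=1}^n\|Z_i\|_2^2Z_iZ_i^\top}\le C\Big(d+\frac{A^4d^2}n\Big)\le\frac{Cd^2}h .
\]
By \eqref{eq:psi}, every $\Psi_l(\gamma)$ is at most $Cd\Lambda/\sqrt{nh}$. The smallest grid point uses the second largest training norm, which is $A\sqrt d$ on both folds. Its bias estimates vanish, so its score is at most $Cd\Lambda/\sqrt{nh}$.

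If a grid point has radius $\sqrt d$ on some fold, the third event shows that its score is at least
\[
\frac12\cdot\frac h{2n}(A^2-1)d\ge\frac{dh}{8\sqrt{nh}}=\frac{C_1}8\cdot\frac{d\Lambda}{\sqrt{nh}} .
\]
For large $C_1$ such a point is not selected. QTES therefore clips nothing and returns
\[
\frac1n\sum_{i=1}^n\xi_i\xi_i^\top+\frac{A^2-1}n\sum_{i\text{ large}}\xi_i\xi_i^\top .
\]
The second term has norm at least $A^2d/(2n)=d/(2\sqrt{nh})$. By \eqref{eq:signs}, the error is at least $d/(4\sqrt{nh})$ once $d/h$ is large. Finally, $\lfloor0.15n\rfloor\ge h$, so both radii at $\gamma=0.3$ equal $\sqrt d$. Thus $\hat\Sigma^{\rm raw}(0.3)=n^{-1}\sum_i\xi_i\xi_i^\top$, and \eqref{eq:signs} bounds its error.
\end{proof}

\end{document}
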